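\documentclass[a4paper,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lset}{\mathcal{L}}
\newcommand{\st}{\text{s.t.}}

\begin{document}

\title[Reformulating $k$-Delete Recoverable Robust Problems]{A Short Proof of
  the Reformulations of $k$-Delete Recoverable Robust $0$--$1$ Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  In the $k$-delete recoverable robust $0$--$1$ problem, up to~$\Gamma$ cost
  coefficients rise after a solution has been chosen, and up to~$k$ of the
  chosen items may then be discarded. Beck, Büsing, and Ljubi\'c show that the
  worst-case cost can be described by linear inequalities in the first-stage
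  variables and one epigraph variable, and they deduce two formulations of
  polynomial size. We give a short proof of these results. The coefficients of
  the inequalities are the scenario costs capped at a threshold, which reduces
  the main theorem to a term-by-term comparison of two sums in a single
  scenario. The same comparison yields the other two formulations. We use
  neither total unimodularity, nor a duality theorem, nor an analysis of
  breakpoints. The proof also shows that $n + 1 - \lfloor k/2 \rfloor$ of the
  up to $2n+1$ thresholds suffice.
\end{abstract}

\keywords{Recoverable robustness, Budgeted uncertainty, Mixed-integer
  programming, Order statistics}
\subjclass[2020]{90C11, 90C17, 90C27}

\maketitle

\section{Introduction}
\label{sec:introduction}

Many plans have to be fixed before their costs are known. Robust optimization
judges such a plan by its worst outcome, and there are two established ways to
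make this judgment less pessimistic. Budgeted uncertainty \citep{BS03} limits
the number of coefficients that may deviate, whereas recoverable robustness
\citep{LLMS09} permits a limited repair of the plan once the costs have been
observed.

\citet{BBL26} combine the two for an arbitrary $0$--$1$ problem, with the
deletion of at most~$k$ items as the repair. Their main theorem (Theorem~1 in
their paper) replaces the resulting min-max-min problem with a mixed-integer
linear problem, the projection-based formulation. From this, they derive an
extended formulation (their Theorem~2), which performs best in their
experiments, and a compact formulation (their Theorem~3).

In this paper, we reprove all three theorems without additional assumptions.
The idea is as follows. Fix a plan and a scenario, and cap the cost of every
chosen item at a threshold~$\nu$. The deleted items then contribute at
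most~$k\nu$, and the others contribute at most their true cost. Both estimates
are tight if~$\nu$ is the $(k+1)$st largest cost in the plan. These two
observations are the whole proof of the main theorem.

\subsection*{Related Literature}

The deletion of~$k$ items under budgeted uncertainty has been studied for
knapsack constraints by \citet{BKK11} and \citet{BGKK19}, who obtain an integer
linear model of quadratic size. The formulations of \citet{BBL26} continue this
line of work. Their proof of the main theorem relaxes and dualizes the recovery
problem and merges the dual with the maximization over the scenarios. It then
moves an optimal multiplier into a finite set, using a five-part lemma on four
families of index sets and a perturbation argument with two cases.

For related selection problems, \citet{CGKZ18} and \citet{GLW22} reach a finite
set of multipliers more quickly. The former identify optimal multipliers as
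order statistics of the costs (Proposition~1 in the arXiv version), which is
the closest precedent for our choice of the threshold. The latter use that a
piecewise linear function is maximized at a breakpoint. These are the shortest
derivations of such models that we know. They still relax the recovery problem,
pass to its dual, eliminate dual variables, restrict the remaining ones, and
rewrite the result as a selection problem for the adversary, which is then
relaxed and dualized in turn. Our proof sets up none of these intermediate
problems and verifies the final inequalities directly.

The inequality that we use, Lemma~\ref{lem:cap}, is not new. It is a form of the
well-known formula for the sum of the largest entries of a vector; see
\citet{OT03} and, for the conditional value-at-risk, \citet{RU00}. We include
its two-sentence proof. The variables of the extended formulation are those of
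\citet{BS03}. The fact that every second threshold can be skipped, which we
prove as Lemma~\ref{lem:parity}, is due to \citet{LK14} in the single-stage
setting; see also \citet{ALT13} for an earlier reduction. Our contribution is to
recognize the projection-based constraints, scenario by scenario, as instances
of Lemma~\ref{lem:cap}, and to obtain all three formulations from this lemma.

\subsection*{Outline}

Section~\ref{sec:problem} fixes the model and the notation. The main theorem is
proved in Section~\ref{sec:projection}. The rest of
Section~\ref{sec:reformulations} treats the other two formulations and reduces
the number of thresholds. We conclude in Section~\ref{sec:conclusion}.

\section{Problem Statement}
\label{sec:problem}

Let $N := \{1,\dots,n\}$, let $\emptyset \neq X \subseteq \{0,1\}^n$, let
$f, \bar c, \Delta c \in \R^n_{\geq 0}$, and let $k, \Gamma \in \{0,\dots,n\}$.
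The scenarios $s \in S$ index the vectors $u^s \in \{0,1\}^n$ with at
most~$\Gamma$ ones, and item~$i$ costs $c^s_i := \bar c_i + \Delta c_i u^s_i$ in
scenario~$s$. The cost of $x \in X$ after recovery is
\begin{equation*}
  R(x,s) := \min \left\{ \sum_{i=1}^n c^s_i y_i \colon
    y \in \{0,1\}^n,\ y \leq x,\
    \sum_{i=1}^n y_i \geq \sum_{i=1}^n x_i - k \right\},
\end{equation*}
and the $k$-delete recoverable robust problem reads
\begin{equation}
  \label{eq:problem}
  \min_{x \in X} \ f^\top x + \beta(x)
  \quad \text{with} \quad
  \beta(x) := \max_{s \in S} R(x,s).
\end{equation}

Each model below minimizes $f^\top x + \eta$ subject to $x \in X$ and further
constraints. We call such a model an \emph{exact reformulation} of
Problem~\eqref{eq:problem} if a pair $(x,\eta) \in X \times \R$ can be completed
to a feasible point precisely when $\eta \geq \beta(x)$. The model then has the
same optimal value and the same optimal first-stage decisions
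as~\eqref{eq:problem}. Since $\beta(x) \geq 0$, the constraint $\eta \geq 0$,
which appears in all three models, needs no further attention.

For $a \in \R^m_{\geq 0}$, we denote the sorted entries by
$a_{[1]} \geq \dots \geq a_{[m]}$ and set $a_{[0]} := \infty$ and
$a_{[m+1]} := 0$. We also write $r^+ := \max\{r,0\}$. Costs are non-negative, so
an optimal recovery deletes the~$k$ most expensive chosen items, or all of them
if there are fewer than~$k$. Thus,
\begin{equation}
  \label{eq:recovery}
  R(x,s) = \sum_{j=k+1}^n a_{[j]}
  \quad \text{for} \quad a = (c^s_i x_i)_{i \in N}.
\end{equation}

\section{Reformulations}
\label{sec:reformulations}

We now prove that the three models are exact. The theorems carry the same
numbers as in \citet{BBL26}.

\subsection{Projection-Based Formulation}
\label{sec:projection}

The set of thresholds is
\begin{equation*}
  \V := \{0\} \cup \{\bar c_i \colon i \in N\}
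  \cup \{\bar c_i + \Delta c_i \colon i \in N\}.
\end{equation*}
For $\nu \in \V$ and $i \in N$, \citet{BBL26} use the modified data
\begin{equation*}
  \bigl( \bar c_i(\nu),\, \Delta c_i(\nu) \bigr) :=
  \begin{cases}
    (\nu,\, 0), & \text{if } \nu < \bar c_i, \\
    (\bar c_i,\, \min\{\Delta c_i,\, \nu - \bar c_i\}),
    & \text{if } \nu \geq \bar c_i,
  \end{cases}
\end{equation*}
and the modified scenario costs
$c^s_i(\nu) := \bar c_i(\nu) + \Delta c_i(\nu) u^s_i$. In both cases of the
definition, the first entry is $\min\{\bar c_i, \nu\}$ and the two entries add
up to $\min\{\bar c_i + \Delta c_i, \nu\}$. Because $u^s_i$ is binary, the
modified costs are simply the capped costs:
\begin{equation}
  \label{eq:capped}
  c^s_i(\nu) = \min\{c^s_i, \nu\}.
\end{equation}

\begin{lemma}
  \label{lem:cap}
  For all $a \in \R^n_{\geq 0}$, $q \in \{0,\dots,n\}$, and $t \geq 0$, we have
  \begin{equation}
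    \label{eq:cap}
    \sum_{i=1}^n \min\{a_i, t\} \leq qt + \sum_{j=q+1}^n a_{[j]},
  \end{equation}
  with equality if $a_{[q+1]} \leq t \leq a_{[q]}$.
\end{lemma}
\begin{proof}
  Bound $\min\{a_{[j]}, t\}$ by~$t$ for $j \leq q$ and by~$a_{[j]}$ for $j > q$.
  Each of these bounds is tight if $a_{[q+1]} \leq t \leq a_{[q]}$.
\end{proof}

\begin{theorem}
  \label{thm:projection}
  An exact reformulation of Problem~\eqref{eq:problem} is given by
  \begin{align*}
    \min_{x,\eta} \quad & f^\top x + \eta \\
    \st \quad & \eta \geq \sum_{i=1}^n c^s_i(\nu) x_i - k\nu,
                \quad \nu \in \V,\ s \in S, \\
    & x \in X,\ \eta \in \R_{\geq 0}.
  \end{align*}
\end{theorem}
\begin{proof}
  Fix $x \in X$ and $s \in S$, and let $a_i := c^s_i x_i$.
  By~\eqref{eq:capped}, we have $c^s_i(\nu) x_i = \min\{a_i,\nu\}$. Hence,
  Lemma~\ref{lem:cap} with $q = k$ and~\eqref{eq:recovery} give
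  \begin{equation*}
    \sum_{i=1}^n c^s_i(\nu) x_i - k\nu \leq R(x,s), \quad \nu \in \V.
  \end{equation*}
  Equality holds for $\nu = a_{[k+1]}$, which lies in~$\V$ because it is zero or
  one of the costs~$c^s_i$. The constraints for scenario~$s$ therefore say
  exactly that $\eta \geq R(x,s)$, and all constraints together say that
  $\eta \geq \beta(x)$.
\end{proof}

\subsection{Extended Formulation}
\label{sec:extended}

Grouping the constraints of Theorem~\ref{thm:projection} by threshold rather
than by scenario, we obtain
\begin{equation}
  \label{eq:beta}
  \beta(x) = \max_{\nu \in \V} \{\alpha(x,\nu) - k\nu\}
  \quad \text{with} \quad
  \alpha(x,\nu) := \max_{s \in S} \sum_{i=1}^n c^s_i(\nu) x_i,
\end{equation}
which is Proposition~2 of \citet{BBL26}.

We now apply Lemma~\ref{lem:cap} a second time. Fix $x \in X$ and $\nu \in \V$,
and let $d_i := \Delta c_i(\nu) x_i \geq 0$. A maximizing scenario
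in~\eqref{eq:beta} selects the~$\Gamma$ largest entries of~$d$, so
\begin{equation*}
  \alpha(x,\nu) = \sum_{i=1}^n \bar c_i(\nu) x_i + \sum_{j=1}^{\Gamma} d_{[j]}.
\end{equation*}
Take $a = d$ and $q = \Gamma$ in~\eqref{eq:cap} and subtract both sides
from~$\sum_i d_i$. This gives
$\sum_i (d_i - t)^+ \geq \sum_{j \leq \Gamma} d_{[j]} - \Gamma t$, that is,
\begin{equation}
  \label{eq:alpha}
  \alpha(x,\nu) \leq \sum_{i=1}^n \bar c_i(\nu) x_i + \Gamma t
  + \sum_{i=1}^n (d_i - t)^+, \quad t \geq 0,
\end{equation}
with equality if $d_{[\Gamma+1]} \leq t \leq d_{[\Gamma]}$.

\begin{theorem}
  \label{thm:extended}
  An exact reformulation of Problem~\eqref{eq:problem} is given by
  \begin{subequations}
    \begin{align}
      \min_{x,\eta,w,z} \quad & f^\top x + \eta \notag \\
      \st \quad & \eta \geq \sum_{i=1}^n \bar c_i(\nu) x_i + \Gamma w^\nu
                  + \sum_{i=1}^n z^\nu_i - k\nu, \quad \nu \in \V,
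                  \label{eq:extended:eta} \\
      & w^\nu + z^\nu_i \geq \Delta c_i(\nu) x_i,
        \quad i \in N,\ \nu \in \V, \label{eq:extended:cover} \\
      & x \in X,\ \eta \in \R_{\geq 0},\ w^\nu \in \R_{\geq 0},\
        z^\nu \in \R^n_{\geq 0}, \quad \nu \in \V. \notag
    \end{align}
  \end{subequations}
\end{theorem}
\begin{proof}
  Fix~$x$ and~$\nu$. Constraint~\eqref{eq:extended:cover} and $z^\nu \geq 0$
  amount to $z^\nu_i \geq (d_i - w^\nu)^+$ for all $i \in N$.
  By~\eqref{eq:alpha}, the right-hand side of~\eqref{eq:extended:eta} is thus at
  least $\alpha(x,\nu) - k\nu$, and it takes this value for
  $w^\nu = d_{[\Gamma+1]}$ and $z^\nu_i = (d_i - w^\nu)^+$. Each threshold has
  its own variables $(w^\nu,z^\nu)$, so the claim follows from~\eqref{eq:beta}.
\end{proof}

\subsection{Compact Formulation}
\label{sec:compact}

The compact formulation chooses the value of~$t$ in~\eqref{eq:alpha} from a list
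that does not depend on~$x$. For integers $0 \leq q \leq m$, let
\begin{equation*}
  \Lset(q,m) := \{\ell \in \{q+1,\dots,m\} \colon \ell - q \text{ is odd}\}
  \cup \{m+1\}.
\end{equation*}
Equality in Lemma~\ref{lem:cap} holds on an interval, and the next lemma says
that every second entry of a sorted list is enough to meet this interval. Its
proof is in Appendix~\ref{app:parity}.

\begin{lemma}
  \label{lem:parity}
  Let $b_1 \geq \dots \geq b_m \geq b_{m+1} = 0$, $\xi \in \{0,1\}^m$, and
  $a := (b_i \xi_i)_{i=1}^m$. For every $q \in \{0,\dots,m\}$, there is an
  $\ell \in \Lset(q,m)$ with $a_{[q+1]} \leq b_\ell \leq a_{[q]}$.
\end{lemma}

For $\nu \in \V$, let $b^\nu_1 \geq \dots \geq b^\nu_n$ be the numbers
$\Delta c_i(\nu)$, $i \in N$, in sorted order, and let $b^\nu_{n+1} := 0$. For
$\ell \in \Lset := \Lset(\Gamma,n)$, we set
\begin{equation*}
  \kappa_\ell(\nu) := \Gamma b^\nu_\ell - k\nu
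  \quad \text{and} \quad
  \tilde c^{\,\ell}_i(\nu) := \bar c_i(\nu)
  + \bigl( \Delta c_i(\nu) - b^\nu_\ell \bigr)^+, \quad i \in N.
\end{equation*}
These are the coefficients of \citet{BBL26}, written without the sorting
permutation. Finally, let $M(\nu)$ be any number with
\begin{equation}
  \label{eq:big-M}
  M(\nu) \geq \kappa_\ell(\nu) + \sum_{i=1}^n \tilde c^{\,\ell}_i(\nu),
  \quad \ell \in \Lset.
\end{equation}
We check in Appendix~\ref{app:big-M} that this includes their choice
of~$M(\nu)$.

\begin{theorem}
  \label{thm:compact}
  An exact reformulation of Problem~\eqref{eq:problem} is given by
  \begin{align*}
    \min_{x,\eta,y} \quad & f^\top x + \eta \\
    \st \quad & \eta \geq \kappa_\ell(\nu)
                + \sum_{i=1}^n \tilde c^{\,\ell}_i(\nu) x_i
                - M(\nu)(1 - y^\nu_\ell),
                \quad \ell \in \Lset,\ \nu \in \V, \\
    & \sum_{\ell \in \Lset} y^\nu_\ell = 1, \quad \nu \in \V, \\
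    & x \in X,\ \eta \in \R_{\geq 0},\ y^\nu \in \{0,1\}^{\Lset},
      \quad \nu \in \V.
  \end{align*}
\end{theorem}
\begin{proof}
  Fix~$x$ and~$\nu$, and let
  $g_\ell := \kappa_\ell(\nu) + \sum_i \tilde c^{\,\ell}_i(\nu) x_i$. Since
  $(\Delta c_i(\nu) - b^\nu_\ell)^+ x_i = (d_i - b^\nu_\ell)^+$, the number
  $g_\ell + k\nu$ is the right-hand side of~\eqref{eq:alpha} at
  $t = b^\nu_\ell$. Apply Lemma~\ref{lem:parity} to~$b^\nu$, with~$\xi$ being the
  corresponding rearrangement of~$x$. It provides an $\ell \in \Lset$ with
  $d_{[\Gamma+1]} \leq b^\nu_\ell \leq d_{[\Gamma]}$. Hence,
  \begin{equation*}
    \min_{\ell \in \Lset} g_\ell = \alpha(x,\nu) - k\nu.
  \end{equation*}
  By~\eqref{eq:big-M} and $\tilde c^{\,\ell}_i(\nu) \geq 0$, we have
  $g_\ell \leq M(\nu)$, so every inequality with $y^\nu_\ell = 0$ follows from
  $\eta \geq 0$. Given $\eta \geq 0$, a feasible~$y^\nu$ therefore exists if and
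  only if $\eta \geq \min_{\ell \in \Lset} g_\ell$. The claim again follows
  from~\eqref{eq:beta}.
\end{proof}

Table~\ref{tab:comparison} compares the ingredients of the original proofs with
those used here.

\begin{table}[ht]
  \centering
  \small
  \caption{Ingredients of the proofs of
    Theorems~\ref{thm:projection}--\ref{thm:compact}.}
  \label{tab:comparison}
  \begin{tabular}{lp{5.2cm}l}
    \toprule
    formulation & \citet{BBL26} & this paper \\
    \midrule
    projection-based & total unimodularity, strong duality, a five-part lemma,
                       a two-case perturbation argument
                     & Lemma~\ref{lem:cap} with $q = k$ \\
    \addlinespace
    extended & total unimodularity, strong duality
             & Lemma~\ref{lem:cap} with $q = \Gamma$ \\
    \addlinespace
    compact & the proofs of \citet{BS03} and \citet{LK14}
            & Lemmas~\ref{lem:cap} and~\ref{lem:parity} \\
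    \bottomrule
  \end{tabular}
\end{table}

\subsection{Formulations with Fewer Thresholds}
\label{sec:fewer}

Because one inequality handles both~$k$ and~$\Gamma$, Lemma~\ref{lem:parity}
also applies to the set~$\V$, which can have $2n+1$ elements.

\begin{proposition}
  \label{prop:fewer}
  Let $v_1 \geq \dots \geq v_{2n}$ be the numbers $\bar c_i$ and
  $\bar c_i + \Delta c_i$, $i \in N$, listed with repetitions, and let
  $v_{2n+1} := 0$. Theorems~\ref{thm:projection}--\ref{thm:compact} remain true
  if~$\V$ is replaced with its subset
  $\V' := \{v_\ell \colon \ell \in \Lset(k,2n)\}$, which has at most
  $n + 1 - \lfloor k/2 \rfloor$ elements.
\end{proposition}
\begin{proof}
  Let~$x$, $s$, and~$a$ be as in the proof of Theorem~\ref{thm:projection}. The
  costs~$c^s_i$ with $x_i = 1$ occupy distinct positions in the list
  $v_1,\dots,v_{2n}$. If $\xi \in \{0,1\}^{2n}$ marks these positions, then
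  $(v_j \xi_j)_j$ agrees with~$a$ up to order and additional zeros.
  Lemma~\ref{lem:parity} thus yields a $\nu \in \V'$ with
  $a_{[k+1]} \leq \nu \leq a_{[k]}$, which can take the place of~$a_{[k+1]}$ in
  that proof. Hence, Theorem~\ref{thm:projection} and~\eqref{eq:beta} hold
  for~$\V'$. The other two proofs treat each threshold separately and need no
  change. Finally,
  $\lvert \Lset(k,2n) \rvert = \lceil (2n-k)/2 \rceil + 1
  = n + 1 - \lfloor k/2 \rfloor$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The projection-based, extended, and compact formulations of the $k$-delete
recoverable robust problem all rest on one elementary inequality for capped
sums. Applied to the recovery, it proves the main theorem of \citet{BBL26} one
scenario at a time. Applied to the adversary, it gives the two models of
polynomial size.

The proof also shows that about half of the thresholds are unnecessary when the
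cost values are distinct. The saving can be smaller if many values coincide, and
omitting thresholds may weaken the continuous relaxation. We have not tested
whether the reduced models are faster in practice and leave this to future
work.

\appendix

\section{Proof of Lemma~\ref{lem:parity}}
\label{app:parity}

If~$\xi$ has at most~$q$ ones, then $a_{[q+1]} = 0$ and we take $\ell = m+1$.
Otherwise, let $p \geq q+1$ be the position of the $(q+1)$st one in~$\xi$, so
that $a_{[q+1]} = b_p$. Choose $\ell \in \{p-1,p\}$ such that $\ell - q$ is odd.
Then $q < \ell \leq m$, so $\ell \in \Lset(q,m)$. The first~$q$ ones of~$\xi$
occur at positions at most $p - 1 \leq \ell$. Therefore,
$a_{[q]} \geq b_\ell \geq b_p = a_{[q+1]}$. \qed

\section{Validity of the Big-$M$ Constants}
\label{app:big-M}

In our notation, and because $\tilde c^{\,\ell}_i(\nu) \geq 0$, the constant
stated by \citet{BBL26} is
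\begin{equation*}
  M(\nu) = \max_{\ell \in \Lset}
  \left\{ \Gamma b^\nu_k + \sum_{i=1}^n \tilde c^{\,\ell}_i(\nu) \right\}.
\end{equation*}
This expression is undefined for $k = 0$, and the index~$k$ may be a misprint
for~$\ell$. With $b^\nu_\ell$ in place of~$b^\nu_k$,
Condition~\eqref{eq:big-M} holds for every~$k$ because
$\kappa_\ell(\nu) \leq \Gamma b^\nu_\ell$.

For $k \geq 1$, the constant is also valid as printed. It suffices to show
$\kappa_\ell(\nu) \leq \Gamma b^\nu_k$ for all $\ell \in \Lset$. If
$k \leq \ell$, this follows from $b^\nu_\ell \leq b^\nu_k$. If $k > \ell$, then
$k > \Gamma$, and $b^\nu_\ell \leq \nu$ gives
$\kappa_\ell(\nu) \leq (\Gamma - k)\nu \leq 0 \leq \Gamma b^\nu_k$. \qed

\end{document}
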